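\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\SOS}{SOS}
\DeclareMathOperator{\Ram}{Ram}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\title{Limits of the Sum-of-Squares Hierarchy for MAP Inference\\ on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for maximum a posteriori (MAP) inference by convex relaxation usually assume that the relaxation is tight. When it is not, the standard remedy is to move up a hierarchy. This paper determines what that remedy achieves on sparse graphs for the sum-of-squares hierarchy, which dominates the Sherali-Adams hierarchy. We prove that on every bounded-degree graph of large enough girth, a positive point of the local polytope that satisfies the Kesten-Stigum stability condition remains feasible at any given level. We then identify the limit of the hierarchy on random regular graphs for every homogeneous pairwise cost: it is the optimum over Ramanujan processes on the infinite tree. Consequently, no fixed level refutes the local statistics of a block model below the Kesten-Stigum threshold. For Max-Cut on random $d$-regular graphs, no fixed level improves the spectral bound on the cut fraction by $1/d$, and some level improves it if and only if $d-1$ is not an odd square.
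\end{abstract}

\section{INTRODUCTION}

Finding the most probable configuration of a discrete graphical model, known as \emph{MAP inference}, amounts to minimizing a linear function over the marginal polytope. Since this polytope is intractable, one minimizes over a larger convex set of \emph{pseudo-marginals} instead (Wainwright and Jordan, 2008). The simplest choice is the local polytope $\LL_2$, over which message passing algorithms operate. The Sherali-Adams polytopes $\LL_m$ are tighter, and the semidefinite relaxations of the \emph{sum-of-squares} (SOS) hierarchy are tighter still.

Lee, Pacchiano and Jordan (2020) showed that an entropy-regularized relaxation at any Sherali-Adams level can be rounded to the MAP assignment, provided the relaxation is tight and its solution is unique. They bounded the number of message passing iterations needed for $\LL_2$ and proposed higher levels as the next step. The value of that step depends on a prior question: which spurious pseudo-marginals do higher levels remove? On sparse random graphs, fixed levels of Sherali-Adams are known to remove almost nothing. The first SOS level does remove some, because it sees the spectrum of the graph. What the remaining levels add has been open, even for the Ising model.

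In this work we answer the question with two theorems. Theorem~\ref{thm:lift} applies to every bounded-degree graph of large girth and to arbitrary, inhomogeneous pseudo-marginals. It says that a pseudo-marginal survives any given SOS level if its correlations decay faster than the Kesten-Stigum rate, the same condition that governs the stability of belief propagation. Theorem~\ref{thm:value} gives the exact limit of the hierarchy on random regular graphs. Informally, fixed levels certify what follows from local consistency and the spectral gap, and nothing else. The lower bounds are deterministic and use no random matrix theory.

\section{RELATED WORK}

The hierarchies are due to Sherali and Adams (1990), Parrilo (2000) and Lasserre (2001). Erdogdu et al.\ (2017) used SOS for inference in graphical models. The weakness of Sherali-Adams on locally tree-like graphs was shown by de la Vega and Kenyon-Mathieu (2007) and Charikar et al.\ (2009). For SOS, lower bounds of linear degree are known when the constraints support a pairwise uniform distribution (Grigoriev, 2001; Kothari et al., 2017). This excludes models in which neighboring variables are correlated.

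For pairwise models on random regular graphs, sharp results have been confined to low degree. The degree-two relaxation matches the spectral bound for cuts and colorings (Montanari and Sen, 2016; Banks et al., 2019). Mohanty et al.\ (2020) lifted degree-two solutions to degree four and obtained the spectral bound for Max-Cut to leading order as $d\to\infty$. Kunisky (2020) gave lifts to higher degree under incoherence conditions. High-degree bounds are known for the dense Sherrington-Kirkpatrick model (Ghosh et al., 2020) and for independent sets in random graphs of constant average degree (Kothari et al., 2024). The latter lose a factor that grows with the SOS degree. Our bounds are sharp for each fixed graph degree, but concern only fixed SOS degree.

The threshold of Kesten and Stigum (1966) was predicted to be a computational barrier by Decelle et al.\ (2011). Banks et al.\ (2021) introduced a hierarchy that searches for a pseudo-expectation with the local statistics of a planted model. They showed that it succeeds above the threshold and, for regular graphs and degree two in the labels, fails below it. Bandeira et al.\ (2021) and Kunisky and Yu (2024) used equitable partitions and lifts of Ramanujan graphs to conjecture that certain bounds on random regular graphs are hard to certify. Our results confirm these predictions for pairwise costs at every fixed SOS level. Ramanujan processes correspond to the Ramanujan graphings of Backhausz et al.\ (2015).

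The proofs borrow several classical tools. Wick polynomials and their diagram formula are standard (Giraitis and Surgailis, 1986). Our induction over clusters is modeled on the HVZ theorem for many-body Schr\"odinger operators (see Cycon et al., 1987). We also use the path decomposition behind Haagerup's (1979) inequality, the Ihara-Bass identity (Bass, 1992), and the averaging that produces quasicentral approximate units (Arveson, 1977).

\section{BACKGROUND}

For vectors $\|\cdot\|$ is the $l_2$ norm, and for matrices it is the operator norm. We write $M\succeq c$ if $M-cI$ is positive semidefinite. Distances between distributions are in total variation. For a regular graph $G$, $\lambda(G)$ is the norm of its adjacency matrix on the vectors that sum to zero. A sequence of graphs $G_n$ on $n$ vertices is \emph{locally tree-like} if its average degree is bounded and, for each $g$, only $o(n)$ vertices lie on cycles shorter than $g$.

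\subsection{Pairwise Models}

Let $G=(V,\mathcal E)$ be a finite simple graph and $\chi$ a set of $q$ labels. Given real costs, the MAP problem is
\[
\min_{x\in\chi^V}\; C(x),\qquad C(x)=\sum_{i\in V}C_i(x_i)+\sum_{ij\in\mathcal E}C_{ij}(x_i,x_j).
\]
The local polytope $\LL_2$ consists of the collections $\mu=(\mu_i,\mu_{ij})$ of distributions in which each $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. Those that come from a distribution on $\chi^V$ form the marginal polytope $\mathcal M$.

\subsection{Sum-of-Squares Relaxations}

A function on $\chi^V$ has \emph{degree} at most $m$ if it is a sum of functions that each depend on at most $m$ vertices. A \emph{level-$m$ pseudo-expectation} is a linear functional $\pE$ on the functions of degree at most $2m$ such that $\pE 1=1$ and $\pE f^2\ge0$ whenever $f$ has degree at most $m$. We always take $m\ge2$. Indicators are squares, so $\pE$ induces a true distribution on every set of at most $m$ vertices. Let $\SSS_m$ be the set of vertex and edge marginals that arise in this way. Then $\mathcal M\subseteq\SSS_m\subseteq\LL_m\subseteq\LL_2$, and
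\[
\SOS_m(G)=\min_{\mu\in\SSS_m}\langle C,\mu\rangle
\]
is a lower bound on the MAP cost.

\section{STABLE PSEUDO-MARGINALS}

On any subtree of $G$, a point $\mu\in\LL_2$ defines a Markov random field with the prescribed marginals, which we call its \emph{tree law}. Likewise, it defines a Markov chain $X_0,\dots,X_k$ along any non-backtracking walk $w$ of length $|w|=k$. Let $\rho(w)$ be the maximal correlation of $X_0$ and $X_k$. This is the $L^2$ norm of the map $f\mapsto\E[f(X_k)\mid X_0]$ on functions of mean zero. It is symmetric under reversal of $w$ and submultiplicative under concatenation.

We call $\mu$ \emph{$(k_0,p_0)$-stable} if every nonzero $\mu_i(a)$ is at least $p_0$ and, for every vertex $i$,
\begin{equation}\label{eq:stable}
\sum_{w\text{ starts at }i,\ |w|=k_0}\rho(w)^2\le\tfrac12 .
\end{equation}
For example, let every edge of a $d$-regular graph carry the same reversible chain, with second largest absolute eigenvalue $\theta$. Then \eqref{eq:stable} holds for some $k_0$ exactly when $(d-1)\theta^2<1$, which is the Kesten-Stigum condition.

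\begin{theorem}\label{thm:lift}
For all $d,q,k_0,m$ and $p_0,\epsilon>0$ there is a number $g$ with the following property. Let $G$ have maximum degree at most $d$ and girth at least $g$, and let $\mu\in\LL_2$ be $(k_0,p_0)$-stable. Then there is a level-$m$ pseudo-expectation $\pE$ such that:
\begin{enumerate}
\item[(a)] on every connected set of at most $m$ vertices, its marginal is within $\epsilon$ of the tree law of $\mu$;
\item[(b)] $\pE[fh]=\pE f\,\pE h$ if $f$ and $h$ depend on two sets of at most $m$ vertices at distance more than $g$.
\end{enumerate}
If every entry of every $\mu_{ij}$ is at least $p_0$, then moreover $\mu\in\SSS_m$.
\end{theorem}

Factor graphs are included, since a factor can be treated as a vertex whose label is a tuple. For random graphs it is more convenient to assume stability only on average.

\begin{corollary}\label{cor:average}
Let $G_n$ be locally tree-like. Let $\mu^{(n)}\in\LL_2(G_n)$ have a fixed label set and nonzero vertex probabilities bounded away from zero. Suppose that
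\[
\liminf_{k\to\infty}\ \bar s_k^{\,1/k}\le1,\qquad\text{where}\quad \bar s_k=\limsup_{n\to\infty}\frac1n\sum_{|w|=k}\rho(w)^2 .
\]
Then for all $m$ and $\epsilon>0$ and all large $n$, there is a level-$m$ pseudo-expectation that satisfies (a) on all connected sets avoiding some set of at most $\epsilon n$ vertices. It satisfies (b) with a constant $g$.
\end{corollary}

\begin{proof}
Take $\epsilon<1$ and $t=\epsilon/(2m)$, and replace each $\mu_{ij}$ by $(1-t)\mu_{ij}+t\,\mu_i\otimes\mu_j$. This moves the tree law on $m$ vertices by at most $\epsilon/2$ and multiplies $\rho(w)$ by $(1-t)^{|w|}$. Choose $k_0$ with $(1-t)^{2k_0}\bar s_{k_0}<\epsilon/6$. By Markov's inequality, \eqref{eq:stable} now fails at no more than $\epsilon n/3$ vertices. Choose $d$ so that at most $\epsilon n/3$ vertices have degree above $d$, and let $g$ be given by Theorem~\ref{thm:lift} with error $\epsilon/2$. Delete all edges at these two kinds of vertices and at the $o(n)$ vertices on cycles shorter than $g$. Deleting edges only decreases the sums in \eqref{eq:stable} and only increases distances. Apply Theorem~\ref{thm:lift} to the remaining graph.
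\end{proof}

\section{THE LIMIT OF THE HIERARCHY}

Now let $G$ be $d$-regular with $d\ge3$, and let the costs be \emph{homogeneous}: $C_i=C_1$ at every vertex and $C_{ij}=C_2$ on every edge, with $C_2$ symmetric. A \emph{process} is a distribution $\nu$ on labelings $X$ of the infinite $d$-regular tree that is invariant under all automorphisms. Its cost per vertex is
\[
c(\nu)=\E_\nu\big[C_1(X_u)+\tfrac d2\,C_2(X_u,X_v)\big],
\]
where $uv$ is any edge. A \emph{local rule} $f$ assigns to each vertex $u$ a real number $f(u)$ that depends only on the isomorphism type of the labeled ball of some fixed radius around $u$. We call $\nu$ \emph{Ramanujan} if every local rule satisfies
\begin{equation}\label{eq:ram}
\big|\Cov_\nu(f(u),f(v))\big|\le\frac{2\sqrt{d-1}}{d}\,\Var_\nu f(u)\qquad\text{for adjacent }u,v.
\end{equation}
These conditions are closed under weak limits and hold for constant labelings. So the Ramanujan processes form a nonempty compact set, and we may define
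\[
\Ram_d(C)=\min\{c(\nu):\nu\text{ is Ramanujan}\}.
\]

\begin{theorem}\label{thm:value}
Fix $d\ge3$ and homogeneous costs $C$.
\begin{enumerate}
\item[(a)] For every locally tree-like sequence of $d$-regular graphs and every $m$,
\[\limsup_{n\to\infty}\ \SOS_m(G_n)/n\le\Ram_d(C).\]
\item[(b)] Let $G_n$ be a uniformly random $d$-regular graph. For every $\epsilon>0$ there is $m_0$ such that for each fixed $m\ge m_0$, with probability tending to one,
\[
\big|\SOS_m(G_n)/n-\Ram_d(C)\big|\le\epsilon .
\]
\end{enumerate}
\end{theorem}

Part (a) is an Alon-Boppana bound for the whole hierarchy. Part (b) says that random regular graphs attain it.

\section{THEORETICAL ANALYSIS}\label{sec:analysis}

We first prove Theorem~\ref{thm:lift}. On the universal cover $\TT$ of $G$, the tree law is a true distribution, so its moment matrix is positive semidefinite. Copying its short-range correlations to $G$ gives a consistent linear functional, but positivity can fail because $G$ has spectrum that $\TT$ lacks. We restore positivity one degree at a time, using corrections that are large as operators on $G$ and small as operators on $\TT$. This section states the lemmas and deduces both theorems. The lemmas are proved in Appendix~\ref{app}.

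\subsection{Cumulants and Gram Matrices}

Encode the labels injectively by $b$ bits in $\{\pm1\}$, and fix a decoding map on all bit strings that inverts the encoding. A \emph{site} is a vertex together with a bit position. The distance between two sites is the distance between their vertices. Put $D=bm$ and $x_S=\prod_{s\in S}x_s$, so that $x_Sx_T=x_{S\triangle T}$.

A \emph{cumulant system} on a graph is any real function $\kappa$ on the nonempty sets of at most $2D$ sites. It has \emph{range} $R$ if it vanishes on sets of diameter more than $R$. It defines a linear functional and a family of Wick polynomials by
\[
\pE_\kappa\,x_S=\sum_{\PP\vdash S}\ \prod_{U\in\PP}\kappa(U),\qquad
w_S=\sum_{S'\subseteq S}x_{S'}\sum_{\PP\vdash S\setminus S'}\ \prod_{U\in\PP}\big(-\kappa(U)\big),
\]
where $\PP\vdash S$ means that $\PP$ is a partition of $S$. If $\kappa$ consists of the joint cumulants of a distribution, then $\pE_\kappa$ is its expectation. Define the Gram matrix
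\[
M_\kappa(S,T)=\pE_\kappa[w_Sw_T],\qquad |S|,|T|\le D,
\]
and let $M_\kappa^{(k)}$ be its restriction to sets of size at most $k$. Since $w_S$ equals $x_S$ plus terms of lower degree, the $w_S$ span all polynomials of degree at most $D$. So if $M_\kappa\succeq0$, decoding the bits turns $\pE_\kappa$ into a level-$m$ pseudo-expectation.

For $i,j\ge1$ with $i+j\le2D$, the \emph{flattening} $\kappa_{i,j}$ is the matrix indexed by $|S|=i$ and $|T|=j$ with entries $\kappa(S\cup T)\mathbf 1[S\cap T=\emptyset]$. Let $\|\kappa\|$ be the maximum of $\sup_U|\kappa(U)|$ and the norms of all flattenings. Two sets are \emph{$R$-close} if every site of each is within distance $R$ of the other set.

\begin{lemma}\label{lem:gram}
Let $\kappa$ and $\kappa'$ be cumulant systems.
\begin{enumerate}
\item[(i)] If $\kappa$ has range $R$, then $M_\kappa(S,T)=0$ unless $S$ and $T$ are $R$-close.
\item[(ii)] If $\kappa$ has range $R$ and the sets $S_i\cup T_i$ are at mutual distance more than $R$, then $M_\kappa(\bigcup_iS_i,\bigcup_iT_i)=\prod_iM_\kappa(S_i,T_i)$.
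\item[(iii)] If $\|\kappa\|,\|\kappa'\|\le K$, then $\|M_\kappa\|\le K'$ and $\|M_\kappa-M_{\kappa'}\|\le K'\|\kappa-\kappa'\|$, where $K'$ depends only on $K$ and $D$.
\end{enumerate}
\end{lemma}

A product of pseudo-expectations over the components of $G$ is a pseudo-expectation, so we assume that $G$ is connected. Sample the Markov random field on $\TT$ whose marginals are pulled back from $\mu$. Encode its labels and flip each bit independently with probability $\xi\in(0,\frac12)$. Let $\kappa^*$ be the joint cumulants of the resulting bits, and let $\kappa^*_R$ be their truncation to sets of diameter at most $R$. The next lemma is the only one that uses stability.

\begin{lemma}\label{lem:tree}
If $\mu$ is $(k_0,p_0)$-stable, then $\|\kappa^*\|\le K$, $\|\kappa^*-\kappa^*_R\|\le\delta_R$ and $M_{\kappa^*}\succeq c_0$. Here $K$, $c_0>0$ and the sequence $\delta_R\to0$ depend only on $d,b,D,k_0,p_0,\xi$.
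\end{lemma}

\subsection{Restoring Positivity}

All radii below are bounded in terms of the stated parameters. We take the girth so large that the covering map $\pi:\TT\to G$ is an isometry on balls of these radii. A system $\kappa$ of range $R$ on $G$ then has a \emph{lift} $\hat\kappa$ of range $R$ on $\TT$, given by $\hat\kappa(U)=\kappa(\pi U)$ on sets of diameter at most $R$.

\begin{lemma}\label{lem:step}
Fix $d,b,D$ and $1\le k\le D$. For every integer $R\ge1$ and all $B,c,\eta>0$ there are $R',g$ and $c'>0$ with the following property. Let $G$ have maximum degree at most $d$ and girth at least $g$. Let $\kappa$ be a system on $G$ of range $R$ with
\[
|\kappa|\le B,\qquad M_\kappa^{(k-1)}\succeq c,\qquad M_{\hat\kappa}^{(k)}\succeq c .
\]
Then there is a system $\kappa'$ on $G$ of range $R'$ with $M_{\kappa'}^{(k)}\succeq c'$ and $\|\hat\kappa'-\hat\kappa\|\le\eta$. It agrees with $\kappa$ on all sets of diameter at most $R$.
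\end{lemma}

The proof distinguishes two kinds of sets. On sets that fall into several distant clusters, the Gram matrix is a tensor power of $M^{(k-1)}_\kappa$ and is already positive. On sets that form one cluster, we cancel the negative part by a polynomial in local matrices. This correction is not a moment matrix, because a moment must not depend on how its sites are divided between row and column. However, its rows are short, and this makes all the other divisions negligible.

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Take $\xi\le\epsilon/D$. By Lemmas~\ref{lem:gram}(iii) and~\ref{lem:tree}, there is $\eta>0$ such that every system on $\TT$ within $(D+1)\eta$ of $\kappa^*$ has Gram matrix at least $c_0/2$. Choose $R_0\ge m$ with $\delta_{R_0}\le\eta$. The system $\kappa^*_{R_0}$ is invariant under deck transformations, so it is the lift of a system $\kappa^0$ on $G$. The matrix $M^{(0)}_{\kappa^0}$ is the scalar $1$.

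Apply Lemma~\ref{lem:step} for $k=1,\dots,D$ in turn to obtain $\kappa^1,\dots,\kappa^D$. At each step the lift is within $(D+1)\eta$ of $\kappa^*$. This bounds the entries and gives the hypothesis on $\TT$. The hypothesis on $G$ is the conclusion of the previous step. All constants depend only on the parameters of the theorem. In the end $M_{\kappa^D}\succeq0$, so we obtain a level-$m$ pseudo-expectation.

Cumulants of sets of diameter at most $R_0$ were never changed. On a connected set of at most $m$ vertices, the bits therefore follow the noisy tree law exactly. Some bit is flipped with probability at most $D\xi\le\epsilon$, which proves (a). Part (b) holds once $g$ exceeds the range of $\kappa^D$.

For the last claim, let $\Lambda$ be the channel on $\chi$ that encodes, flips and decodes. The edge marginals constructed above are $(\Lambda\otimes\Lambda)\mu_{ij}$, and $\Lambda\to I$ as $\xi\to0$. Put $\mu'_i=\Lambda^{-1}\mu_i$ and $\mu'_{ij}=(\Lambda^{-1}\otimes\Lambda^{-1})\mu_{ij}$. For small $\xi$, we have $\mu'\in\LL_2$ with all entries at least $p_0/2$, and by uniform continuity its sums \eqref{eq:stable} are at most $3/4$. By submultiplicativity $\mu'$ is $(3k_0,p_0/2)$-stable. The construction applied to $\mu'$, with this $\xi$, has marginals exactly $\mu$.
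\end{proof}

\subsection{Ramanujan Processes}

A Ramanujan process need not be Markov. The next lemma reproduces its edge marginals by a hidden Markov field to which Corollary~\ref{cor:average} applies.

\begin{lemma}\label{lem:markov}
Let $\nu$ be Ramanujan and $0<t<1$. There are a finite set $\mathcal Y$, a map $\phi:\mathcal Y\to\chi$ and constants $K,p_0>0$ such that every $d$-regular graph has a pseudo-marginal with labels in $\mathcal Y$ and the following properties. Its nonzero vertex probabilities are at least $p_0$. It satisfies $\rho(w)\le K(d-1)^{-|w|/2}$ for all $w$. Its image under $\phi$ has vertex and edge marginals within $t$ of those of $\nu$.
\end{lemma}

In the other direction, the spectral gap gives SOS proofs of all the inequalities \eqref{eq:ram}.

\begin{lemma}\label{lem:certify}
Fix $d$ and $C$. For every $\epsilon>0$ there are $m_0$ and $\delta>0$ such that every $d$-regular graph on $n$ vertices with $\lambda(G)\le2\sqrt{d-1}+\delta$ satisfies $\SOS_{m_0}(G)\ge(\Ram_d(C)-\epsilon)n$.
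\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Apply Lemma~\ref{lem:markov} to a minimizer $\nu$. The resulting pseudo-marginals have $\bar s_k\le K^2d/(d-1)$. Apply Corollary~\ref{cor:average} with error $t$, and map the labels through $\phi$. This gives a level-$m$ pseudo-expectation of cost at most $(c(\nu)+O(t))n$, where the implied constant depends only on $d$ and $C$. Letting $t\to0$ proves (a).

With probability tending to one, a random regular graph is locally tree-like and satisfies $\lambda(G_n)\le2\sqrt{d-1}+\delta$ for any fixed $\delta>0$ (Friedman, 2008). Since $\SOS_m$ is nondecreasing in $m$, part (b) follows from (a) and Lemma~\ref{lem:certify}.
\end{proof}

\section{EXAMPLES}

Let $Q$ be a $q\times q$ nonnegative integer matrix with row sums $d$, reversible with respect to a positive distribution $\alpha$. Draw the label of a root from $\alpha$, and extend outward uniformly at random so that each vertex of label $a$ has exactly $Q_{aa'}$ neighbors of label $a'$. Reversibility makes this a process. The label of a vertex determines the labeled tree around it up to isomorphism, so every local rule is a function of that label. Hence the process is Ramanujan exactly when $Q$ has norm at most $2\sqrt{d-1}$ on the mean-zero functions in $L^2(\alpha)$.

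\paragraph{Max-Cut} For the antiferromagnetic Ising model, let $\gamma_d$ be the limit in Theorem~\ref{thm:value}(b), expressed as an upper bound on the fraction of edges cut.

\begin{corollary}
For every $d\ge3$,
\[
\frac12+\frac{\sqrt{d-1}-1}{d}<\gamma_d\le\frac12+\frac{\sqrt{d-1}}{d}.
\]
Equality holds on the right if and only if $d-1$ is an odd square.
\end{corollary}

\begin{proof}
Let $\nu$ be a Ramanujan process with labels $\pm1$ and mean $a$. By \eqref{eq:ram},
\[
\E X_uX_v\ge a^2-\frac{2\sqrt{d-1}}d(1-a^2)\ge-\frac{2\sqrt{d-1}}d,
\]
which gives the upper bound. Suppose that an optimal process attains it. Then $a=0$, and $X_u$ minimizes the Rayleigh quotient of the adjacency operator on mean-zero local rules. So it is an eigenfunction: $\sum_{v\sim u}X_v=-2\sqrt{d-1}\,X_u$. Thus $2\sqrt{d-1}$ is an integer with the parity of $d$, which means that $d-1$ is an odd square.

For the remaining claims, let $t$ be the largest integer with $t\le2\sqrt{d-1}$ and $t\equiv d\pmod 2$. Take $Q$ with diagonal entries $(d-t)/2$ and off-diagonal entries $(d+t)/2$. Its nontrivial eigenvalue is $-t$, and its process cuts a fraction $\frac12+\frac t{2d}$ of the edges.
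\end{proof}

For $d=10$, every fixed level therefore has value $0.8+o(1)$, while the true maximum cut fraction is below $0.76$ (Coja-Oghlan et al., 2022). For large $d$ the true fraction is $\frac12+(P_*+o(1))/\sqrt d$ with $P_*\approx0.763$ (Dembo et al., 2017). In both cases every fixed level misses tightness by a linear number of edges.

\paragraph{Potts models and independent sets} Suppose that $q-1$ divides $d$ and $d/(q-1)\le2\sqrt{d-1}$. Take $Q$ with zero diagonal and all other entries $d/(q-1)$. Then no fixed level certifies that every $q$-labeling of a random $d$-regular graph has a positive fraction of monochromatic edges.

For independent sets, let $t=\lfloor2\sqrt{d-1}\rfloor$ and take $Q$ with rows $(0,d)$ and $(t,d-t)$. The first label marks an independent set of density $t/(d+t)$. Replacing its indicator $x_i$ by $x_i\prod_{j\sim i}(1-x_j)$ enforces the edge constraints exactly, at the cost of a factor $d+1$ in the level. So no fixed level certifies a density below $t/(d+t)$. The spectral bound is the same expression with $2\sqrt{d-1}$ in place of $t$.

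\paragraph{Block models} Let $P$ be a reversible chain on $\chi$ with positive stationary law $\alpha$ and second largest absolute eigenvalue $\theta$. The tree law of $\mu_{ij}(a,a')=\alpha_aP_{aa'}$ describes the local statistics of the planted labeling in the corresponding block model, and $\rho(w)=\theta^{|w|}$. Corollary~\ref{cor:average} applies with high probability to the Erd\H os-R\'enyi graph $G(n,c/n)$ when $c\theta^2\le1$, and to random $d$-regular graphs when $(d-1)\theta^2\le1$. These graphs have nothing planted in them. Yet at every fixed level they carry a pseudo-expectation with the planted local statistics, to any fixed accuracy. Above the threshold such statistics are refuted in degree two (Banks et al., 2021), so the threshold is the same at all fixed levels.

\section{CONCLUSION}

We showed that Kesten-Stigum stability lets a pseudo-marginal survive any fixed level of the SOS hierarchy on graphs of large girth, and we identified the limit of the hierarchy on random regular graphs. The girth we require grows very quickly with $m$, so the results say nothing about levels such as $\log n$ or $n^\epsilon$. General hard constraints are met only approximately, and the exact formula covers only homogeneous costs. Removing these restrictions is left for future work.

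\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item W. Arveson. Notes on extensions of $C^*$-algebras. \emph{Duke Math. J.}, 1977.
\item \'A. Backhausz, B. Szegedy and B. Vir\'ag. Ramanujan graphings and correlation decay in local algorithms. \emph{Random Struct. Algorithms}, 2015.
\item A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. \emph{COLT}, 2021.
\item J. Banks, R. Kleinberg and C. Moore. The Lov\'asz theta function for random regular graphs and community detection in the hard regime. \emph{SIAM J. Comput.}, 2019.
\item J. Banks, S. Mohanty and P. Raghavendra. Local statistics, semidefinite programming, and community detection. \emph{SODA}, 2021.
\item H. Bass. The Ihara-Selberg zeta function of a tree lattice. \emph{Internat. J. Math.}, 1992.
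\item M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali-Adams relaxations. \emph{STOC}, 2009.
\item A. Coja-Oghlan, P. Loick, B. Mezei and G. Sorkin. The Ising antiferromagnet and max cut on random regular graphs. \emph{SIAM J. Discrete Math.}, 2022.
\item H. Cycon, R. Froese, W. Kirsch and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.
\item A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}, 2011.
\item W. F. de la Vega and C. Kenyon-Mathieu. Linear programming relaxations of maxcut. \emph{SODA}, 2007.
\item A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. \emph{Ann. Probab.}, 2017.
\item M. Erdogdu, Y. Deshpande and A. Montanari. Inference in graphical models via semidefinite programming hierarchies. \emph{NeurIPS}, 2017.
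\item J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. AMS}, 2008.
\item M. Ghosh, F. Jeronimo, C. Jones, A. Potechin and G. Rajendran. Sum-of-squares lower bounds for Sherrington-Kirkpatrick via planted affine planes. \emph{FOCS}, 2020.
\item L. Giraitis and D. Surgailis. Multivariate Appell polynomials and the central limit theorem. In \emph{Dependence in Probability and Statistics}, 1986.
\item D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 2001.
\item U. Haagerup. An example of a non nuclear $C^*$-algebra which has the metric approximation property. \emph{Invent. Math.}, 1979.
\item H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton-Watson processes. \emph{Ann. Math. Statist.}, 1966.
\item P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
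\item P. Kothari, A. Potechin and J. Xu. Sum-of-squares lower bounds for independent set on ultra-sparse random graphs. \emph{STOC}, 2024.
\item D. Kunisky. Positivity-preserving extensions of sum-of-squares pseudomoments. Preprint, 2020.
\item D. Kunisky and X. Yu. Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs. \emph{FOCS}, 2024.
\item J. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 2001.
\item J. Lee, A. Pacchiano and M. Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. \emph{AISTATS}, 2020.
\item S. Mohanty, P. Raghavendra and J. Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. \emph{STOC}, 2020.
\item A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. \emph{STOC}, 2016.
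\item P. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, Caltech, 2000.
\item H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 1990.
\item M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 2008.
\end{list}}

\appendix
\section{Omitted Proofs from Section~\ref{sec:analysis}}\label{app}

\subsection{Proof of Lemma~\ref{lem:gram}}

Expanding the definitions gives
\begin{equation}\label{eq:expand}
M_\kappa(S,T)=\sum(-1)^{|\PP_1|+|\PP_2|}\prod_{U\in\PP_0\sqcup\PP_1\sqcup\PP_2}\kappa(U).
\end{equation}
The sum is over $S'\subseteq S$, $T'\subseteq T$ and partitions $\PP_1\vdash S\setminus S'$, $\PP_2\vdash T\setminus T'$, $\PP_0\vdash S'\triangle T'$. Under the hypothesis of (ii), every block of nonzero weight lies in a single $S_i\cup T_i$, so the sum factors. This proves (ii).

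Each site of $S\triangle T$ lies in exactly one block. A block contained in $S\setminus T$ can be moved between $\PP_1$ and $\PP_0$ by adding it to or removing it from $S'$. This changes only the sign of the term. The same holds for blocks contained in $T\setminus S$. All terms with such a block therefore cancel. In the remaining terms,
\begin{equation}\label{eq:cross}
\text{every block meets } S\cap T\text{, or meets both } S\setminus T \text{ and } T\setminus S .
\end{equation}
In particular every block meets both $S$ and $T$, which proves (i).

For (iii), write $M_\kappa=\sum_QM^Q$, where $M^Q$ keeps the entries with $S\cap T=Q$. The matrix $M^Q$ involves only sets containing $Q$, and each set contains at most $2^D$ sets $Q$. By Cauchy-Schwarz, $\|M_\kappa\|\le2^D\sup_Q\|M^Q\|$.

Fix $Q$ and list $S\setminus Q$ and $T\setminus Q$ as tuples $s$ and $t$. Extend $\kappa$ by zero to tuples with repeated sites. Then $M^Q$ is a submatrix of a sum of $O_D(1)$ matrices of the form
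\[
\pm\,\mathbf 1[\text{the sites in }Q,s,t\text{ are distinct}]\ \prod_j\kappa(Q_j,s_{A_j},t_{B_j}).
\]
Here $Q_j\subseteq Q$, the $A_j$ partition the positions of $s$, and the $B_j$ partition those of $t$, with empty parts allowed. Without the indicator, this is a tensor product with one factor for each $j$.

If $Q_j=\emptyset$, then $A_j$ and $B_j$ are nonempty by \eqref{eq:cross}, and the factor is a flattening written on tuples. If $Q_j\ne\emptyset$, its entries come from a single row of a flattening or a single value of $\kappa$, which bounds its Hilbert-Schmidt norm. In both cases its norm is $O_D(\|\kappa\|)$.

The conditions involving only $Q$ and $s$, or only $Q$ and $t$, delete rows or columns. Multiplying entrywise by $\mathbf 1[s_i=t_j]$ extracts a block-diagonal part and does not increase the norm. So each condition $s_i\ne t_j$ at most doubles the norm. This bounds $\|M_\kappa\|$. The bound is multilinear in the factors, so replacing $\kappa$ by $\kappa'$ one factor at a time gives the Lipschitz estimate. \qed

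\subsection{Proof of Lemma~\ref{lem:tree}}

All implied constants depend only on the parameters in the lemma. For $u\ne v$ in $\TT$, let $\rho(u,v)$ be the maximal correlation along the path between them, and put $\rho(u,u)=1$.

\paragraph{Two-point bound} Let $s_k=\sup_u\sum_v\rho(u,v)^2$, with the sum over $v$ at distance $k$ from $u$. Then $s_{j+k}\le s_js_k$, $s_k\le d^k$ and $s_{k_0}\le\frac12$. Hence $s_k\le d^{k_0}2^{-\lfloor k/k_0\rfloor}$.

Root $\TT$ anywhere. Let $U_j(u,a)=\rho(u,a)$ if $a$ is the $j$th ancestor of $u$, and $0$ otherwise. The columns of $U_j$ have disjoint supports, so $\|U_j\|^2\le s_j$. Let $\rho_k$ be the part of the matrix $\rho$ at distance $k$. Splitting a path at its highest vertex gives $\rho_k\le\sum_{j=0}^kU_jU_{k-j}^\top$ entrywise. Therefore $\|\rho_k\|\le\sum_j\sqrt{s_js_{k-j}}$, which decays exponentially in $k$.

\paragraph{Cumulant bound} Let $y$ be the bits before the flips. The flips multiply the cumulant of a set $U$ by $(1-2\xi)^{|U|}$, so it suffices to bound the cumulants of $y$. Take the subtree spanned by the vertices of $U$, and suppress its vertices of degree two that carry no site of $U$. The result is a tree $\tau$ with at most $4D$ nodes, and each of its leaves carries a site. We claim that
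\begin{equation}\label{eq:cumulant}
|\kappa^*(U)|=O\Big(\prod_{uv\in\tau}\rho(u,v)\Big).
\end{equation}

The labels at the nodes form a Markov field on $\tau$. Its density with respect to the product of the marginals is $\prod_{e\in\tau}(1+\psi_e)$, where $|\psi_{uv}|\le\rho(u,v)/p_0$. Replace each $\psi_e$ by $t_e\psi_e$ with $t_e\in[0,1]$. This is again a Markov field, and the cumulant becomes a polynomial in the $t_e$. If some $t_e=0$, the sites split into two nonempty independent groups and the cumulant vanishes. So only monomials containing every $t_e$ occur. Writing the cumulant in terms of moments, these monomials consist of $O(1)$ products of integrals, in which every $\psi_e$ appears at least once and at most $2D$ times. Since $\rho\le1$, this proves \eqref{eq:cumulant}.

\paragraph{Flattenings} By \eqref{eq:cumulant}, each flattening is dominated entrywise, up to a constant, by a sum of $O(1)$ matrices of the following kind. Fix an abstract tree $\tau$, and attach each row index and each column index to a node, with at least one index at every leaf. Sum $\prod_{uv\in\tau}\rho(u,v)$ over all placements of the nodes in $\TT$ that agree with the indices. The bit positions cost only a constant factor in norm.

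We orient $\tau$ so that each node has an input (a row index or an incoming edge) and an output (a column index or an outgoing edge). First orient a path from a row index to a column index. Then repeatedly join an uncovered leaf to the covered part. Orient the new path away from the leaf if the leaf carries a row index, and toward it otherwise.

Taking the nodes in topological order now writes the matrix as a composition of operators, each acting on some tensor factors. Every edge contributes $\rho$. Every node contributes the map that forces its inputs to be equal and copies their value to its outputs, which has norm one. So the norm is at most $\prod_{e\in\tau}\|\rho\|$, and $\|\kappa^*\|=O(1)$.

If $U$ has diameter more than $R$, some edge of $\tau$ represents a path longer than $R/(4D)$. For $\kappa^*-\kappa^*_R$, one factor $\|\rho\|$ can thus be replaced by $\sum_{k>R/(4D)}\|\rho_k\|$. This gives $\delta_R\to0$.

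\paragraph{Positivity} By Lemma~\ref{lem:gram}(iii), $\|M_{\kappa^*}\|\le K'$ for a constant $K'$. For a finitely supported vector $f$, let $f_j$ be its part on sets of size $j$, and put $F_j=\sum_{|S|\le j}f(S)w_S$. Then $\langle f,M_{\kappa^*}f\rangle=\E F_D^2$.

Given $y$, the noisy bits are independent with variance $\sigma^2=4\xi(1-\xi)$. The coefficients of $F_j$ in degree $j$ are $f_j$. Expanding in the centered bits gives $\|F_j\|_{L^2}\ge\sigma^j\|f_j\|$. Consequently
\[
\|F_{j-1}\|_{L^2}\le\|F_j\|_{L^2}+\sqrt{K'}\,\|f_j\|\le\big(1+\sqrt{K'}\sigma^{-j}\big)\|F_j\|_{L^2}.
\]
Downward induction on $j$ gives $\|f\|=O(\|F_D\|_{L^2})$, which is the required lower bound. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

We may assume $c\le1$. By Lemma~\ref{lem:gram}(i), the empty set forms an isolated block with entry $1$. Discard it and write $M$ for the rest of $M^{(k)}_\kappa$. A hat denotes the same construction carried out on $\TT$. Again by Lemma~\ref{lem:gram}(i), the absolute row sums of $M$ and $\hat M$ are at most some $K\ge1$ that depends only on $d,b,D,R,B$. Put
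\[
c_1=\frac{c}{4+8K^2/c^2},\qquad c_2=\min(c_1,c^k).
\]
Choose an integer $L$ such that $\beta=4Rk/L$ is at most $c_2/(4K)$, and put $\ell=k(R+L)$. A further parameter $\delta\le c/4$ will be chosen at the end, in terms of $\ell$.

\paragraph{Step 1: separating scales} The \emph{$r$-clusters} of a set are its connected components when sites at distance at most $r$ are joined. A set is \emph{$r$-good} if its $r$-clusters equal its $(r+2R)$-clusters. Let $P_r$ be the projection onto the $r$-good sets, and let $\avg$ denote the average over $r\in\{R+1,\dots,R+L\}$.

The clusters of a set change at most $k-1$ times as $r$ grows, so the set fails to be good for at most $2Rk$ values of $r$. Thus any two sets are both good for all but a fraction $\beta$ of the scales. The bound on row sums gives
\begin{equation}\label{eq:loc}
\|M-\avg P_rMP_r\|\le\beta K,\qquad \avg P_r\succeq1-\beta .
\end{equation}

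\paragraph{Step 2: several clusters} Let $S$ and $T$ be $r$-good, with clusters $S_i$ and $T_j$. We claim that $M(S,T)=0$ if their numbers of clusters differ, and that otherwise
\begin{equation}\label{eq:perm}
M(S,T)=\sum_\sigma\prod_iM(S_i,T_{\sigma(i)}),
\end{equation}
where $\sigma$ runs over permutations. If $S$ and $T$ are not $R$-close, both sides vanish by Lemma~\ref{lem:gram}(i).

Suppose they are $R$-close. Let $s,s'\in S$ be at distance at most $r$, and let $t,t'\in T$ be within $R$ of $s$ and $s'$ respectively. Then $t$ and $t'$ are at distance at most $r+2R$, so they lie in the same cluster. Hence each $S_i$ is within distance $R$ of exactly one cluster of $T$, and conversely. Number the clusters so that this bijection pairs $S_i$ with $T_i$. The sets $S_i\cup T_i$ are then at mutual distance more than $R$. Lemma~\ref{lem:gram}(i) and (ii) give \eqref{eq:perm}, with only the identity contributing.

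Let $f$ be supported on the $r$-good sets with $j\ge2$ clusters. Each cluster has at most $k-1$ sites. Define $\bar f(S_1,\dots,S_j)=f(S)$ if $S_1,\dots,S_j$ list the clusters of such a set $S$ in some order, and let $\bar f=0$ elsewhere. By \eqref{eq:perm},
\[
j!\,\langle f,Mf\rangle=\big\langle\bar f,(M_\kappa^{(k-1)})^{\otimes j}\bar f\big\rangle\ge c^j\|\bar f\|^2=j!\,c^j\|f\|^2 .
\]
Let $P'_r$ be the projection onto the $r$-good sets with one cluster. We have shown that
\begin{equation}\label{eq:multi}
P_rMP_r\succeq P'_rMP'_r+c^k(P_r-P'_r).
\end{equation}

\paragraph{Step 3: one cluster} A set with one cluster has diameter at most $\ell$. Let $N$ be the restriction of $M$ to the sets of diameter at most $\ell$. Divide it into blocks, with index $0$ for sets of size less than $k$ and index $1$ for sets of size $k$. The spectra of $N_{00}$ and $\hat N_{00}$ lie in $[c,K]$. (For $k=1$ these blocks are absent.)

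Choose a polynomial $h$ with $1/z\le h(z)\le1/z+c/(2K^2)$ on $[c,K]$, and put
\[
\Sigma=N_{11}-N_{10}\,h(N_{00})\,N_{01}.
\]
Then $\Sigma$ is at most the Schur complement of $N_{00}$ in $N$. On the tree the Schur complement is at least $c$, so $\hat\Sigma\succeq c/2$. Both $\Sigma$ and $\hat\Sigma$ have norm at most $K_1=K+K^2/c+1$.

Choose a polynomial $p$ within $\delta$ of $z\mapsto\max(c/2-z,0)$ on $[-K_1,K_1]$. Then $\Sigma+p(\Sigma)\succeq c/4$ and $\|p(\hat\Sigma)\|\le\delta$. Extend $p(\Sigma)$ by zero outside block $1$. For a vector $f=(f_0,f_1)$, completing the square gives
\[
\langle f,(N+p(\Sigma))f\rangle\ge c\,\|f_0+N_{00}^{-1}N_{01}f_1\|^2+\frac c4\|f_1\|^2\ge c_1\|f\|^2 ,
\]
where the last step uses $\|N_{00}^{-1}N_{01}\|\le K/c$. Put $F=\avg P'_r\,p(\Sigma)\,P'_r$. Combining this with \eqref{eq:loc} and \eqref{eq:multi},
\begin{equation}\label{eq:fixed}
M+F\succeq c_2(1-\beta)-\beta K\ge c_2/2,\qquad \|\hat F\|\le\delta .
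\end{equation}

The matrix $F$ is symmetric and is supported on pairs of $k$-sets of diameter at most $\ell$. It is a polynomial in matrices that connect only $R$-close sets. So its row at $S$ is supported in, and determined by, a ball around $S$ whose radius depends only on $\ell$, $R$ and the degrees of $h$ and $p$. When the girth is large, this row is a copy of a row of $\hat F$. Hence
\begin{equation}\label{eq:rows}
\sum_TF(S,T)^2\le\delta^2\qquad\text{for every }S,
\end{equation}
even though $\|F\|$ may be large.

\paragraph{Step 4: turning $F$ into a cumulant} Call $S,T$ a \emph{far pair} if they are $k$-sets of diameter at most $\ell$ at distance more than $\ell$ from each other. They are then the $\ell$-clusters of their union, so the union determines the unordered pair. Define $\Delta(S\cup T)=F(S,T)$ for far pairs and $\Delta=0$ on all other sets. Put $\kappa'=\kappa+\Delta$.

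This system has bounded range and agrees with $\kappa$ on sets of diameter at most $R$. If $|S|,|T|\le k$, a block of size $2k$ can occur in \eqref{eq:expand} only as the whole of a disjoint union $S\cup T$, in $\PP_0$. Therefore
\begin{equation}\label{eq:update}
M^{(k)}_{\kappa'}=M^{(k)}_\kappa+\Delta_{k,k}.
\end{equation}

Below, $O_\ell$ hides constants that depend only on $d,b,D,\ell$. A nonzero entry $(A,A')$ of a flattening of $\Delta$ has $A\sqcup A'=S\sqcup T$ for a far pair $S,T$. Call the entry \emph{pure} if $\{A,A'\}=\{S,T\}$ and \emph{mixed} otherwise.

Pure entries occur only in $\Delta_{k,k}$. They reproduce $F$, except for its entries at distance at most $\ell$. There are $O_\ell(1)$ such entries in each row and column, and each has absolute value at most $\delta$ by \eqref{eq:rows}. So the pure part is within $O_\ell(\delta)$ of $F$ in norm.

In a mixed entry, one member of the pair, say $T$, meets both $A$ and $A'$. The other member $S$ meets at least one of them. Consider the entries in which it meets $A$; the rest are handled by transposition. Since $S$ and $T$ have diameter at most $\ell$, the set $A$ determines $(S,T,A')$ up to $O_\ell(1)$ choices. Likewise $A'$ determines $T$ up to $O_\ell(1)$ choices, and $(A',T,S)$ determines $A$. Summing over these entries, Cauchy-Schwarz and \eqref{eq:rows} give
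\begin{align*}
\sum|f(A)\,F(S,T)\,f'(A')|
&\le\Big(\sum f(A)^2\Big)^{1/2}\Big(\sum F(S,T)^2f'(A')^2\Big)^{1/2}\\
&\le O_\ell(\delta)\,\|f\|\,\|f'\|
\end{align*}
for all vectors $f$ and $f'$. So the mixed part of every flattening has norm $O_\ell(\delta)$.

The same estimates hold on $\TT$, where in addition $\|\hat F\|\le\delta$. We conclude that
\[
\|\Delta_{k,k}-F\|=O_\ell(\delta)\qquad\text{and}\qquad\|\hat\Delta\|=O_\ell(\delta).
\]
Since $\ell$ and $c_2$ do not depend on $\delta$, we can choose $\delta$ to make both quantities at most $\min(\eta,c_2/4)$. This fixes $p$, and with it $R'$ and $g$. By \eqref{eq:fixed} and \eqref{eq:update}, the lemma holds with $c'=c_2/4$. \qed

\subsection{Proof of Lemma~\ref{lem:markov}}

The \emph{$r$-type} of a directed edge $(u,v)$ of the tree is the isomorphism type of the labeling within distance $r$ of $\{u,v\}$, with $u$ and $v$ marked. Let $\mathcal H$ be the closure in $L^2(\nu)$ of the mean-zero functions $f(u,v)$ of $r$-types, over all $r$. Let $E_r$ be the projection onto functions of the $r$-type. Define
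\[
(Jf)(u,v)=f(v,u),\qquad(\Pi f)(u,v)=\frac1d\sum_{v'\sim u}f(u,v'),\qquad W=\frac{d\Pi-I}{d-1}.
\]
By invariance of $\nu$, $J$ is a self-adjoint involution that commutes with each $E_r$, and $\Pi$ is the orthogonal projection onto the closure of the mean-zero local rules. Condition \eqref{eq:ram} says that the self-adjoint operator $A=d\,\Pi J\Pi$ has norm at most $2\sqrt{d-1}$.

\paragraph{Spectral radius} Let $z$ be complex with $|z|>\sqrt{d-1}$. We have
\[
z-(d-1)JW=J(I+zJ-d\Pi),\qquad(I+zJ)^{-1}=\frac{zJ-I}{z^2-1}.
\]
So $z-(d-1)JW$ is invertible provided that
\[
I-d\,\Pi(I+zJ)^{-1}\Pi=\frac z{z^2-1}\Big(z+\frac{d-1}z-A\Big)
\]
is invertible on the range of $\Pi$. This holds because $z+(d-1)/z\notin[-2\sqrt{d-1},2\sqrt{d-1}]$. Thus $JW$ has spectral radius at most $(d-1)^{-1/2}$, and we can fix $j$ with
\[
(1-t)^j\|(JW)^j\|\le\tfrac12(d-1)^{-j/2}.
\]

\paragraph{Averaging the radius} Put $E=\frac1L\sum_{r=1}^LE_r$ and $Z_r=E_r-E_{r-1}$. The operator $\Pi$ maps functions of the $r$-type to functions of the $(r+1)$-type. Hence $(I-E_r)\Pi E_r=Z_{r+1}\Pi Z_r$, and
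\[
E_r\Pi-\Pi E_r=Z_r\Pi Z_{r+1}-Z_{r+1}\Pi Z_r .
\]
The $Z_r$ are mutually orthogonal projections, so $\|E\Pi-\Pi E\|\le2/L$. Since $J$, $W$ and $E$ are contractions, it follows that $(JEW)^j=E^j(JW)^j+O(j^2/L)$. Choose $L$ so large that
\begin{equation}\label{eq:power}
(1-t)^j\|(JEW)^j\|\le(d-1)^{-j/2}.
\end{equation}

\paragraph{The pseudo-marginal} The hidden label $Y_u$ of a vertex of the graph is a list of $L$-types, one for each of its $d$ outgoing edges. It is distributed as the corresponding list at a vertex of the tree under $\nu$. There are finitely many such lists, which gives $\mathcal Y$ and $p_0$. The map $\phi$ reads off the label of $u$.

The joint law on an edge $uv$ is as follows. With probability $t$, draw $Y_u$ and $Y_v$ independently. Otherwise, draw $r$ uniformly from $\{1,\dots,L\}$ and draw an $r$-type from $\nu$. Then draw $Y_u$ conditioned on $(u,v)$ having this $r$-type, and independently draw $Y_v$ conditioned on $(v,u)$ having the reversed type. The marginals are correct by invariance of $\nu$. In the second case $(\phi(Y_u),\phi(Y_v))$ has exactly the edge law of $\nu$.

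Let $h$ be a mean-zero function of $Y_v$, and let $h'\in\mathcal H$ be its projection onto the functions of the types of $(v,u)$. By construction,
\[
\E[h(Y_v)\mid Y_u]=(1-t)\,(JEh')(u,v).
\]
If $h=f(v,v')$ for a neighbor $v'\ne u$, then $h'=Wf$, because the automorphisms fixing $u$ and $v$ permute the other neighbors of $v$ transitively. Iterating along a walk $w$ of length $k$ gives
\[
\rho(w)\le(1-t)^k\|(JEW)^{k-1}\|.
\]
By \eqref{eq:power}, this is at most $K(d-1)^{-k/2}$ for a constant $K$. \qed

\subsection{Proof of Lemma~\ref{lem:certify}}

Suppose the lemma fails. Then there are $d$-regular graphs $G_j$ on $n_j$ vertices with $\limsup_j\lambda(G_j)\le2\sqrt{d-1}$, and level-$j$ pseudo-expectations with $\pE_jC(x)<(\Ram_d(C)-\epsilon)n_j$.

Let $\pi$ be a uniformly random covering map from the $d$-regular tree to $G_j$. For a labeling $x$ of $G_j$, the law $\nu_x$ of $x\circ\pi$ is a process, and $c(\nu_x)=C(x)/n_j$. If a function $H$ depends on finitely many labels of the tree, its expectation $\nu_x(H)$ has bounded degree in $x$.

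Draw independent covering maps $\pi_1,\pi_2,\dots$. For large $j$, the local distributions of $\pE_j$ give a true joint law to any fixed finite collection of coordinates of $x\circ\pi_1,x\circ\pi_2,\dots$. Along a subsequence all these laws converge, and the limit is an exchangeable sequence of labelings of the tree. By de Finetti's theorem there is a random distribution $\nu$ such that
\begin{equation}\label{eq:definetti}
\E\,p(\nu)=\lim_j\pE_j\,p(\nu_x)
\end{equation}
for every polynomial $p$ in the expectations $\nu(H)$. Take $p=(\nu(H)-\nu(H'))^2$, where $H'$ is the image of $H$ under an automorphism. This shows that $\nu$ is almost surely a process.

Fix a local rule $f$, a sign, and $\lambda>2\sqrt{d-1}$. Define the polynomial
\[
\Phi(\nu)=\frac\lambda d\Var_\nu f(u)\pm\Cov_\nu(f(u),f(v)).
\]
Let $\mathbf f(x)$ be the vector whose entry at a vertex of $G_j$ is the value of $f$ at any of its lifts. Its entries have bounded degree. Let $A_j$ be the adjacency matrix and $P$ the projection onto the vectors that sum to zero. Then
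\[
\Phi(\nu_x)=\frac1{n_jd}\big\langle\mathbf f(x),\,P(\lambda I\pm A_j)P\,\mathbf f(x)\big\rangle .
\]
For large $j$ the matrix is positive semidefinite, so $\Phi(\nu_x)$ is a sum of squares of bounded degree. By \eqref{eq:definetti}, $\E[p(\nu)^2\Phi(\nu)]\ge0$ for every polynomial $p$. By the Stone-Weierstrass theorem the same holds for every continuous $p$, and hence $\Phi(\nu)\ge0$ almost surely.

Letting $f$ and $\lambda$ range over countable dense families shows that $\nu$ is almost surely Ramanujan. Thus $\E\,c(\nu)\ge\Ram_d(C)$. But \eqref{eq:definetti} gives $\E\,c(\nu)\le\Ram_d(C)-\epsilon$, a contradiction. \qed

\end{document}
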